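# Minimum Width of Deep Neural Networks for Adaptation to the Minkowski Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks (DNNs) estimate a $\beta$-Hölder function on $[0,1]^D$ at the rate $n^{-2\beta/(2\beta+d)}$ when the covariates have Minkowski dimension $d$. We determine how wide a network must be to achieve this. On a smooth manifold, a first layer of $2d+1$ units suffices. Under the Minkowski assumption, the answer is quadratic in $d$: for $2<d<D$ and $\beta\le1$, the minimum width is exactly $\min\{D,\lceil d+d^2/(2\beta)\rceil\}$. We also find it for every $\beta>1$, and it equals $D$ once $\beta\ge d/(d-2)$. These values follow from the minimax risk of networks of width $k$, which we obtain up to constants. We further find the approximation exponent of networks whose first layer has $k$ units. Finally, we show that least squares over such networks is suboptimal for every $k<D$, even at widths where a two-stage estimator is optimal.

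## 1 Introduction

Low intrinsic dimensionality of data is a standard explanation for the accuracy of DNNs. Consider $n$ independent observations from the regression model
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\quad \xi_i\sim N(0,\sigma^2),\tag{1}$$
where $\sigma>0$, the noise is independent of the covariates, and $f_0$ is $\beta$-Hölder on $[0,1]^D$. Nakada and Imaizumi (2020) studied this model when the support of $\mu$ has Minkowski dimension below $d$. They showed that ReLU networks with $W$ parameters approximate $f_0$ at the rate $W^{-\beta/d}$, and that least squares attains the minimax rate $n^{-2\beta/(2\beta+d)}$ up to logarithms. They emphasized that the support need not be a manifold.

We ask what this generality costs in width. A network whose first hidden layer has $k$ units sees its input only through a linear map $A:\mathbb R^D\to\mathbb R^k$. A compact smooth $d$-manifold is embedded by a generic $A$ with $k=2d+1$, so such a layer costs only a constant factor. By Mañé's theorem, a generic $A$ with $k>2d$ is also injective on any set of Minkowski dimension $d$. One might therefore expect a width proportional to $d$ to be enough.

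It is not enough. For $d<k<D$, the rates are governed by
$$\alpha:=\min\{\beta,1\},\qquad d_k:=\Big(\frac1d-\frac1k\Big)^{-1}=\frac{dk}{k-d}.$$

| First layer | Approximation | Least squares | Best estimator |
|---|---|---|---|
| Unrestricted (known) | $W^{-\beta/d}$ | $n^{-2\beta/(2\beta+d)}$ | $n^{-2\beta/(2\beta+d)}$ |
| **$k$ units** | $W^{-\alpha/d_k}$ | $n^{-2\alpha/(2\alpha+d_k)}$ | $n^{-2\beta/(2\beta+d)}+n^{-2\alpha/d_k}$ |

*Table 1. Worst-case rates. The approximation and least squares rates are for fixed depth and omit logarithms.*

Our contributions are the following.

1. We find the minimax risk at each width, and hence the exact minimum width for adaptation. The lower bound allows any depth, activation function and training method.
2. We find the approximation exponent, in $L^2(\mu)$ for $k>d$ and in the uniform norm for $k>2d$.
3. We prove a polynomial gap between fitting a narrow network by least squares and fitting it to a preliminary estimate.

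Section 2 describes the covariates. Sections 3 and 4 state the approximation and generalization results, Section 5 relates them to earlier work, and Section 6 concludes. Complete proofs are in the appendix.

### 1.1 Basic Notation

For a vector, $|x|$ is the maximum norm. The closed ball in this norm is $Q(x,r)$, and $\mathcal N(E,r)$ is the least number of such balls that cover $E$. We write $[m]=\{1,\dots,m\}$ and $\rho(t)=\max\{t,0\}$.

The class $\mathcal H$ consists of the functions on $[0,1]^D$ with Hölder norm at most $M$. This norm is the largest supremum norm of a derivative of order less than $\beta$, plus the largest $(\beta-\lceil\beta\rceil+1)$-Hölder seminorm of a derivative of order $\lceil\beta\rceil-1$. Every $f\in\mathcal H$ satisfies $|f|\le M$ and $|f(x)-f(y)|\le DM|x-y|^\alpha$.

Throughout, $2<d<D$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $D,d,k,\beta,M,\sigma$ and on the parameters $c_0,\lambda$ introduced below.

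## 2 Intrinsic Low Dimensionality of Covariates

### 2.1 Notion of Intrinsic Dimensionality

Let $\mathcal P_d$ be the set of probability measures on $[0,1]^D$ such that
$$\mathcal N(\operatorname{Supp}\mu,r)\le c_0r^{-d}\qquad(0<r\le1).\tag{2}$$
The constant $c_0\ge1$ is fixed and sufficiently large. A support of Minkowski dimension below $d$ satisfies (2) for some $c_0$, and (2) implies dimension at most $d$. The constants of Nakada and Imaizumi depend on $\mu$ through this $c_0$.

### 2.2 Motivation for the Exponent

Take any $N$ points in a $k$-dimensional cube of side $R=N^{-1/d_k}$. For $r\le R$, their covering number is at most $\min\{N,C(R/r)^k\}\le Cr^{-d}$. Condition (2) therefore permits a support that looks $k$-dimensional between the scales $N^{-1/d}$ and $R$.

Now place two such cubes in parallel at distance $R$. A linear map to $\mathbb R^k$ can superimpose them. It may still be injective on the points, but later layers can then tell the cubes apart only by memorizing the points.

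## 3 Approximation Results

### 3.1 Preparation

Let $\mathcal F_k(W,L,B)$ be the set of feedforward ReLU networks with at most $L$ affine layers, at most $W$ nonzero parameters, all bounded by $B$ in absolute value, and **at most $k$ units in the first hidden layer**. There are no skip connections. Every such network belongs to
$$\mathcal G_k:=\{x\mapsto g(Ax):A\in\mathbb R^{k\times D},\ g\text{ Borel}\}.$$

### 3.2 Approximation with a Narrow First Layer

**Theorem 1 (Upper bounds).** *Let $d<k<D$. There are constants $C,L_0,b$ such that, for all $\mu\in\mathcal P_d$, $f_0\in\mathcal H$ and $W\ge1$:*

*(i) Some $h\in\mathcal F_k(W,L_0,CW)$ satisfies $\|h-f_0\|_{L^2(\mu)}\le CW^{-\alpha/d_k}$.*

*(ii) If $k>2d$, some $h\in\mathcal F_k(W,L_0,CW^b)$ satisfies $\|h-f_0\|_{L^\infty(\mu)}\le CW^{-\alpha/d_k}$.*

**Theorem 2 (Lower bounds).** *Let $d<k<D$.*

*(i) For all $W,L\ge2$, there are $\mu\in\mathcal P_d$ and $f_0\in\mathcal H$ with*
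$$\inf_{h\in\mathcal F_k(W,L,\infty)}\|h-f_0\|_{L^2(\mu)}\ge c\,\big(WL\log(WL)\big)^{-\alpha/d_k}.$$

*(ii) If $k\le2d$, there are $\mu\in\mathcal P_d$ and $f_0\in\mathcal H$ with $\|h-f_0\|_{L^\infty(\mu)}\ge c$ for every continuous $h\in\mathcal G_k$.*

Smoothness beyond Lipschitz continuity thus gives no gain, even when $k=D-1$. In the uniform norm the exponent jumps: it is zero for $k\le 2d$ and exceeds $\alpha/(2d)$ for $k>2d$.

**Proof Outline of Theorem 1(ii).** We draw $A$ at random and call a grid cell in $\mathbb R^k$ ambiguous if it receives points of the support more than $R$ apart. Removing all ambiguity requires a mesh of order $R^{k/(k-2d)}$. However, the number of ambiguous cells, summed over all dyadic meshes, is only $O(R^{-d_k})$. We refine a piecewise linear function only near those cells. Each refinement adds one nodal function, so the depth stays bounded.

## 4 Generalization Results

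### 4.1 Minimax Optimal Rate with Bounded Width

Define
$$\mathfrak R_n(k):=\inf_{\hat f}\ \sup_{(f_0,\mu)\in\mathcal H\times\mathcal P_d}\mathbb E\|\hat f-f_0\|^2_{L^2(\mu)}.$$
The infimum runs over possibly randomized estimators that output a ReLU network, of any depth, with at most $k$ units in **every** hidden layer. The estimator sees the full $D$-dimensional covariates and may train all layers.

**Theorem 3 (Minimax risk).**
$$\mathfrak R_n(k)\asymp\begin{cases}1,&k\le d,\\ n^{-2\beta/(2\beta+d)}+n^{-2\alpha/d_k},&d<k<D,\\ n^{-2\beta/(2\beta+d)},&k\ge D.\end{cases}$$
*The lower bounds hold for all estimators with values in $\mathcal G_k$. If $d<k<D$ and only the first hidden layer is restricted, the upper bound is attained with $O(n)$ parameters and $O(\log n)$ layers.*

Comparing the two exponents answers our question.

**Corollary 4 (Minimum width).** *The least $k$ with $\mathfrak R_n(k)=O(n^{-2\beta/(2\beta+d)})$ is*
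$$k^*=\begin{cases}\min\Big\{D,\Big\lceil d+\dfrac{d^2}{2\beta}\Big\rceil\Big\},&\beta\le1,\\[2mm] \min\Big\{D,\Big\lceil\dfrac{d(2\beta+d)}{d-\beta(d-2)}\Big\rceil\Big\},&1<\beta<\dfrac d{d-2},\\[2mm] D,&\beta\ge\dfrac d{d-2}.\end{cases}$$
*Every smaller width loses a power of $n$.*

For example, take $D=784$, $d=30$ and $\beta=1$. Width $31$ gives consistency, and a first layer of $61$ units suffices on a manifold. The minimax rate over $\mathcal P_d$ requires width $480$.

**Proof Outline of Theorem 3.** For the upper bound, we first compute an optimal estimate $\tilde f\in\mathcal H$. The network then imitates $\tilde f$ by a nearest neighbor rule among the projected points $AX_i$. This second stage uses all $n$ covariates to resolve the support and fits no further noise. For the lower bound, we use $k+1$ pairs of parallel cubes as in Section 2.2, so that every $A$ superimposes one pair. Most of the support is unobserved and cannot be memorized.

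### 4.2 Generalization Error of Least Squares

Let $\hat f_{\rm LS}$ minimize the empirical squared error over the functions of $\mathcal F_k(W,L,B)$ clipped to $[-M,M]$. The triple $(W,L,B)$ is deterministic. Write $\mathfrak L_n$ for the supremum of its risk over $\mathcal H\times\mathcal P_d$.

**Theorem 5 (Least squares).** *Let $d<k<D$ and $n\ge2$. For $L=L_0$ and suitable $W,B$,*
$$\mathfrak L_n\le C(n/\log n)^{-2\alpha/(2\alpha+d_k)}.$$
*Conversely, for each fixed $L\ge3$, all $W\ge3$ and all $B\ge\max\{1,4Mn\}$,*
$$\mathfrak L_n\ge c_L(n\log n)^{-2\alpha/(2\alpha+d_k)}.$$

This rate is polynomially slower than $\mathfrak R_n(k)$. A narrow network needs additional parameters to undo the projection, and least squares can spend them on the noise.

### 4.3 Spread-Out and Fixed Distributions

The loss does not require $\mu$ to concentrate on a few small clusters, or to change with $n$. For $0\le\lambda<d-2$, let $\mathcal P_{d,\lambda}$ consist of the $\mu\in\mathcal P_d$ with
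$$\mu(Q(x,r))\le c_0r^\lambda\qquad(x\in\mathbb R^D,\ r>0).\tag{3}$$
For $k>d$, put $d_*:=d(k-\lambda)/(k-d)$.

**Theorem 6.** *(i) Theorem 3 holds over $\mathcal P_{d,\lambda}$ with $d_*$ in place of $d_k$. For $\beta\le1$, the minimum width is $\min\{D,\lceil d+d(d-\lambda)/(2\beta)\rceil\}$.*

*(ii) Let $d<k<D$. For every sequence of $\mathcal G_k$-valued estimators, there is a single pair $(f_0,\mu)\in\mathcal H\times\mathcal P_{d,\lambda}$ for which the risk is at least $n^{-2\alpha/d_*-o(1)}$ along a subsequence.*

## 5 Comparison with Related Studies

### 5.1 Nonparametric Analysis and Width of DNNs

Nagler and Langer (2026) extended the theory of Nakada and Imaizumi to fully connected networks with a flexible ratio of width to depth. Their widths carry an unspecified factor depending on $D$, so their results do not address $k<D$.

The minimum width for universal approximation is known (Park et al., 2021; Kim et al., 2024). These are density theorems without a statistical rate. We use the second to narrow the later layers.

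Linear dimension reduction has been used to build networks for low-dimensional data (Cai et al., 2018; Karnik et al., 2022; Jiao et al., 2023), and for nearest neighbor rules on manifolds (Reeve and Brown, 2018). Those arguments use nearly isometric maps. Theorems 2 and 3 give the limits of all linear reductions, including learned ones, when only (2) is assumed.

Fitting a network to a preliminary predictor is the idea of model compression (Buciluă et al., 2006). Theorems 3 and 5 exhibit a setting in which it improves the exponent.

### 5.2 Projections of Fractal Sets

The closest geometric results refine Mañé (1981). For $k>2d$, Hunt and Kaloshin (1999) proved that a typical projection has a Hölder inverse of any exponent below $1-2d/k$. Combined with the theorem of Nakada and Imaizumi, this gives any uniform approximation exponent below $\alpha(1/d-2/k)$. Theorem 1(ii) gives the optimal $\alpha(1/d-1/k)$, which is $d+1$ times larger when $k=2d+1$. The necessity of $k>2d$ for injectivity is classical, and Theorem 2(ii) is included for completeness.

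For $k>d$, Barański, Gutman and Śpiewak (2023) proved that the inverse is pointwise Hölder almost everywhere with any exponent below $1-d/k$. They also gave examples showing that this exponent is sharp. The exponent $1-d/k$ is thus theirs, and Lemma 7 and Theorem 1(i) are quantitative versions of the first moment argument used in this literature. Poor regularity of an inverse does not by itself bound network size or sample size from below. Our lower bounds use a random support that is hard for every $A$ at once.

## 6 Conclusion

Replacing manifolds by sets of low Minkowski dimension leaves the minimax rate unchanged, but it raises the width needed to attain that rate from linear to quadratic in $d$, or to $D$ for smoother targets. These are worst-case statements whose constants depend on $D$. We have not treated $d\le2$ or the cost of computing the estimators.

## Appendix A. Supportive Discussion

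We work with general $\lambda\in[0,d-2)$. The case $\lambda=0$ gives $\mathcal P_{d,\lambda}=\mathcal P_d$ and $d_*=d_k$.

### A.1 Known Results

**(F1)** If $f_0$ and all members of a class $\mathcal F$ are bounded by $M$, least squares over $\mathcal F$ has risk at most
$$C\Big(\inf_{f\in\mathcal F}\|f-f_0\|^2_{L^2(\mu)}+\frac{1+\log K}n\Big).$$
Here $K$ is the covering number of $\mathcal F$ in the uniform norm at radius $1/n$ (Schmidt-Hieber, 2020, Lemma 4). For $\mathcal F_k(W,L,B)$ with $B\ge1$, clipped or not, $\log K\le CWL\log(2WLBn)$ (Suzuki, 2019, Lemma 3).

**(F2)** A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). After deleting unused units, $\mathcal F_k(W,L,\infty)$ is covered by $(CWL)^{CW}$ architectures with $O(W)$ parameters. By Sauer's lemma, its pseudo-dimension is at most $CWL\log(WL)$.

**(F3)** For $k\ge2$, ReLU networks of width $k$ are dense in the Lebesgue space $L^2$ of a cube in $\mathbb R^k$ (Kim et al., 2024, Theorem 1).

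**(F4)** The hyperplanes $z_i\in t\mathbb Z$ and $z_i-z_j\in t\mathbb Z$ triangulate $\mathbb R^k$ with vertex set $t\mathbb Z^k$, and halving $t$ refines the triangulation. The piecewise linear nodal function at $v$ is $\phi_{t,v}(z)=\phi((z-v)/t)$, where
$$\phi(z)=\rho\big(1-\max\{0,z_1,\dots,z_k\}+\min\{0,z_1,\dots,z_k\}\big).$$
These functions are nonnegative, sum to one, and vanish for $|z-v|\ge t$. Each is a ReLU network whose size depends only on $k$ (see Yarotsky, 2018).

A probability measure $\kappa$ is *$u$-regular* if $\kappa(Q(x,r))\asymp r^u$ for $x$ in its support and $r\le1$. Every cube in $\mathbb R^D$ carries one for each $u\in[0,D)$: take a product of Cantor measures, or a point mass if $u=0$.

### A.2 A Random First Layer

Let $A\in\mathbb R^{k\times D}$ have independent entries, uniform on $[-1/D,1/D]$. Then
$$|Av|\le|v|,\qquad \mathbb P(|Av|\le t)\le(Dt/|v|)^k.\tag{4}$$
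For the second bound, condition on all columns except the one multiplying the largest coordinate of $v$. For $x\in E:=\operatorname{Supp}\mu$, define
$$\Delta(x,t):=\sup\{|x-y|:y\in E,\ |A(x-y)|\le t\}\le1.$$

**Lemma 7.** *Let $k>d$ and $\mu\in\mathcal P_{d,\lambda}$, and let $X\sim\mu$ be independent of $A$. For $t>0$ and $0<R\le1$,*
$$\mathbb P(\Delta(X,t)>R)\le Ct^{k-d}R^{\lambda-k}.$$

**Proof.** If $R<2t$, then $t^{k-d}R^{\lambda-k}\ge2^{d-k}$ and there is nothing to prove. Otherwise, cover $E$ by at most $c_0t^{-d}$ balls $Q(y_j,t)$. If $\Delta(x,t)>R$, some $j$ has $|x-y_j|>R/2$ and $|A(x-y_j)|\le2t$. By (4), the probability is at most
$$\sum_j\int_{|x-y_j|>R/2}\Big(\frac{2Dt}{|x-y_j|}\Big)^kd\mu(x).$$
Summing (3) over dyadic shells bounds each integral by $Ct^kR^{\lambda-k}$. ∎

### A.3 A Hard Distribution

Let $k<D$. Fix disjoint closed cubes $I_1,\dots,I_{k+1}$ of equal size in $(0,1)^D$, and let $R$ be sufficiently small.

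**Plates.** Take a maximal $10R$-separated subset $Z_1$ of the support of a fixed $\lambda$-regular measure in the interior of $I_1$. Let $Z_l$ be its translate in $I_l$. Then $\#Z_l\asymp R^{-\lambda}$, and for $R\le r\le1$,
$$\mathcal N(Z_l,r)\le Cr^{-\lambda},\qquad \#(Z_l\cap Q(x,r))\le C(r/R)^\lambda.$$
Let $H_l$ be the span of the coordinate vectors $e_i$ with $i\in[k+1]\setminus\{l\}$. For $z\in Z_l$, define two $k$-dimensional plates
$$P_z^0=z+(H_l\cap[0,4R]^D),\qquad P_z^1=P_z^0+Re_l.$$
Their $R$-neighborhoods lie in $I_l$. Let $\nu$ be the uniform probability measure on the union of all plates.

**Target function.** If $\beta>1$, take a smooth $f\in\mathcal H$ with compact support in $(0,1)^D$ that equals $cx_l$ on each $I_l$. If $\beta\le1$, take
$$f(x)=\frac M2\,\rho\Big(R-\operatorname{dist}\Big(x,\bigcup_zP_z^1\Big)\Big)^\beta\in\mathcal H.$$
In both cases there is $\eta\asymp R^\alpha$ such that
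$$f(x'+w)-f(x+w)\ge2\eta\qquad(x\in P^0_z,\ x'\in P_z^1,\ |w|\le R/4).$$

We claim that every $h\in\mathcal G_k$ and every $|w|\le R/4$ satisfy
$$\nu\{x:|h-f|(x+w)\ge\eta\}\ge p:=\frac{(3/4)^k}{2(k+1)}.\tag{5}$$
Write $h=g\circ A$. The kernel of $A$ contains a nonzero vector $v$ supported on the first $k+1$ coordinates. Normalize it so that $v_l=|v|=1$ for some $l$. For each $z\in Z_l$, a proportion at least $(3/4)^k$ of the points $x\in P_z^0$ satisfy $x+Rv\in P_z^1$.

The function $h$ takes the same value at $x+w$ and $x+Rv+w$, so its error is at least $\eta$ at one of them. The translation by $Rv$ preserves the measure on the plates, and the plates $P^0_z$ with $z\in Z_l$ have total mass $1/(2(k+1))$. This proves (5).

**Thinning.** Now let $k>d$. Choose $s\asymp R^{(k-\lambda)/(k-d)}$ with $4R/s$ an integer. Since $\lambda<d$, we have $s\le R/4$ for small $R$. Divide the plates into $k$-dimensional cells of side $s$. Their number is
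$$N\asymp R^{k-\lambda}s^{-k}\asymp s^{-d}\asymp R^{-d_*}.$$
Draw $U_j$ uniformly from the $j$th cell, independently for $j\in[N]$. Fix a $d$-regular measure $\kappa$ on $[0,1]^D$. Given $U$, let $\mu_U$ be the law of $U_J+sV$, where $J$ is uniform on $[N]$ and $V\sim\kappa$ is independent of $J$. Put
$$\operatorname{Err}(h,U):=\mu_U\{|h-f|\ge\eta\}=\frac1N\sum_{j=1}^N\kappa\{w:|h-f|(U_j+sw)\ge\eta\}.$$
Then $\|h-f\|^2_{L^2(\mu_U)}\ge\eta^2\operatorname{Err}(h,U)$.

**Lemma 8.** *Every $\mu_U$ satisfies (2) and (3) with a constant depending only on $D,d,\lambda$. For every fixed $h\in\mathcal G_k$, we have $\mathbb E\operatorname{Err}(h,U)\ge p$.*

**Proof.** The second claim follows by averaging (5) over the shift $sV$. For the first, we count in three ranges.

| Radius | Covering number | Mass of a ball |
|---|---|---|
| $R\le r\le1$ | $Cr^{-\lambda}$ | $Cr^\lambda$ |
| $s\le r\le R$ | $CR^{-\lambda}(R/r)^k\le Cs^{k-d}r^{-k}$ | $C(r/s)^k/N\le CR^\lambda(r/R)^k$ |
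| $r\le s$ | $CN(s/r)^d$ | $C(r/s)^d/N$ |

Since $\lambda<d<k$, each covering number is at most $Cr^{-d}$ and each mass is at most $Cr^\lambda$. ∎

## Appendix B. Proof of Main Results

### B.1 About Theorem 1

We may assume that $W$ is large, since $h=0$ handles bounded $W$. Take $A$ as in Appendix A.2. On the unit cube, $\rho(Ax+\mathbf 1)=Ax+\mathbf 1$, so a first hidden layer of $k$ units passes $Ax$ to the next layer.

For $t\le1$ and $v\in t\mathbb Z^k$, put
$$E_{t,v}:=\{x\in E:|Ax-v|\le t\}.$$
Call $v$ *occupied* at mesh $t$ if $E_{t,v}\ne\emptyset$, and in that case fix $x_{t,v}\in E_{t,v}$. Every occupied vertex lies within $2t$ of the image of a center of a minimal $t$-cover of $E$. Hence there are at most $5^kc_0t^{-d}$ of them.

**Proof of (i).** Let $g=\sum_{v\text{ occupied}}f_0(x_{t,v})\phi_{t,v}$. For a suitable $t\asymp W^{-1/d}$, we have $g\circ A\in\mathcal F_k(W,L_0,CW)$. For $x\in E$, the value $g(Ax)$ is a convex combination of values $f_0(y)$ with $y\in E$ and $|A(x-y)|\le2t$. Thus
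$$|g(Ax)-f_0(x)|\le C\Delta(x,2t)^\alpha.$$
Lemma 7 gives $\mathbb P(\Delta(X,2t)>R)\le C(t^{1-d/k}/R)^k$. Since $k>2\alpha$, integrating this tail yields
$$\mathbb E\Delta(X,2t)^{2\alpha}\le Ct^{2\alpha(1-d/k)}\le CW^{-2\alpha/d_k}.$$
Some realization of $A$ attains this bound. ∎

**Proof of (ii).** Let $R\in(0,1)$, and let $t$ range over $1,\frac12,\frac14,\dots$. Call $v$ *ambiguous* at mesh $t$ if $\operatorname{diam}E_{t,v}>R$. Let $a_t$ be the number of ambiguous vertices.

*Step 1. Count ambiguous vertices.* Suppose $t\le R/4$ and $v$ is ambiguous. Then a fixed minimal $t$-cover of $E$ has centers $y,y'$ with $|y-y'|>R/2$ whose images are both within $2t$ of $v$. In particular, $|A(y-y')|\le4t$.

There are at most $c_0^2t^{-2d}$ pairs of centers, and each accounts for at most $5^k$ vertices. By (4) and the count of occupied vertices,
$$\mathbb Ea_t\le C\min\{t^{-d},\,t^{k-2d}R^{-k}\}.$$
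For $t>R/4$, this bound follows from the count of occupied vertices alone.

The two terms agree at $t=R^{k/(k-d)}$. As $k>2d$, their minimum decreases geometrically on both sides of this value, so $\mathbb E\sum_ta_t\le CR^{-d_k}$. Also, $\mathbb Ea_{t_*}\le1/4$ for some dyadic $t_*\asymp R^{k/(k-2d)}$. By Markov's inequality, we can fix $A$ with
$$\sum_ta_t\le CR^{-d_k},\qquad a_{t_*}=0.$$

*Step 2. Refine near ambiguous vertices.* Put $\omega=DMR^\alpha$. We construct functions $g_t$, piecewise linear at mesh $t$ and with nodal values in $[-M,M]$, such that
$$|g_t(v)-f_0(x)|\le\omega\quad\text{whenever $v$ is not ambiguous and }x\in E_{t,v}.\tag{6}$$
The function $g_1=\sum_{v\text{ occupied}}f_0(x_{1,v})\phi_{1,v}$ has these properties.

For $u\in(t/2)\mathbb Z^k$, define its *parents* $u^-,u^+\in t\mathbb Z^k$ by rounding all coordinates down and up, respectively. They coincide or span an edge of the triangulation, with midpoint $u$. Since $|u-u^\pm|\le t/2$, we have
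$$g_t(u)=\tfrac12\big(g_t(u^-)+g_t(u^+)\big),\qquad E_{t/2,u}\subset E_{t,u^-}\cap E_{t,u^+}.\tag{7}$$
Let $S_t$ be the set of vertices that are occupied at mesh $t/2$ and have a parent ambiguous at mesh $t$. Then $\#S_t\le3^ka_t$. Define
$$g_{t/2}=g_t+\sum_{u\in S_t}\big(f_0(x_{t/2,u})-g_t(u)\big)\phi_{t/2,u}.$$
For $u\in S_t$, the new nodal value is $f_0(x_{t/2,u})$, so (6) holds. At every other vertex the value is unchanged. If such a vertex is occupied, neither parent is ambiguous, and (6) is inherited through (7).

*Step 3. Combine the results.* For $x\in E$, the value $g_{t_*}(Ax)$ is a convex combination of values $g_{t_*}(v)$ with $x\in E_{t_*,v}$. No vertex is ambiguous at mesh $t_*$, so (6) gives $|g_{t_*}(Ax)-f_0(x)|\le\omega$.

The function $g_{t_*}$ is a linear combination of at most $CR^{-d_k}$ nodal functions, with coefficients bounded by $2M$. Computing them in parallel takes bounded depth and $CR^{-d_k}$ parameters of size at most $C/t_*$. Choose $R\asymp W^{-1/d_k}$. ∎

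### B.2 About Theorem 2

**Proof of (i).** Use Appendix A.3 with $\lambda=0$. By (F2), the sets $\{|h-f|\ge\eta\}$ with $h\in\mathcal F_k(W,L,\infty)$ form a class of VC dimension at most $V_0=CWL\log(WL)$.

For fixed $w$, the points $U_j+sw$ are independent. The usual symmetrization and chaining bound for VC classes requires only independence. Applying it and integrating over $w\sim\kappa$ gives
$$\mathbb E\sup_h\big|\operatorname{Err}(h,U)-\mathbb E\operatorname{Err}(h,U)\big|\le C\sqrt{V_0/N}.$$
Choose $R\asymp V_0^{-1/d_k}$ so that the right side is at most $p/2$. By Lemma 8, some realization of $U$ has $\operatorname{Err}(h,U)\ge p/2$ for all these $h$. Hence $\|h-f\|_{L^2(\mu_U)}\ge cR^\alpha$. ∎

**Proof of (ii).** Let $K_1,K_2\subset[0,1]$ consist of the numbers with base-4 digits in $\{0,1\}$ and $\{0,2\}$, respectively. Both have covering numbers $O(r^{-1/2})$, and $K_1+K_2=[0,1]$.

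Let $z_l$ be the center of $I_l$, identify $H_l$ with $\mathbb R^k$, and fix a small $R$. Put
$$S_l^0=z_l+R(1-2K_1)^k,\qquad S_l^1=z_l+Re_l+R(2K_2)^k.$$
The union of these sets has covering numbers $O(r^{-k/2})$, so it is the support of some $\mu\in\mathcal P_d$.

For the kernel vector $v$ used to prove (5), we have $Rv\in S_l^1-S_l^0$. Take a smooth $f_0\in\mathcal H$ equal to $cx_l$ on each $I_l$. Then $h$ takes the same value at two points of the support where $f_0$ differs by $cR$. By continuity, $\|h-f_0\|_{L^\infty(\mu)}\ge cR/2$. ∎

### B.3 Upper Bounds in Theorems 3 and 6(i)

*Step 1. A preliminary estimate.* We use the coding method of Kolmogorov and Tikhomirov (1959), and code the unknown support as well. Let $\delta=2^{-m}\asymp n^{-1/(2\beta+d)}$.

To a pair $(f,\mu)\in\mathcal H\times\mathcal P_d$, associate the tree of dyadic cubes of levels $0,\dots,m$ that meet $\operatorname{Supp}\mu$. By (2), it has at most $C\delta^{-d}$ nodes. Label a cube $I$ of level $j$ and center $x_I$ by the integers
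$$\big\lfloor2^{j(\beta-\|\gamma\|_1)}\partial^\gamma f(x_I)\big\rfloor,\qquad\|\gamma\|_1<\beta.$$

Each node has boundedly many possible sets of children, and the root has boundedly many labels. By Taylor's formula, the label of $I$ determines $\partial^\gamma f$ throughout $I$ up to $C2^{-j(\beta-\|\gamma\|_1)}$. This leaves boundedly many labels for each child. Hence at most $\exp(C\delta^{-d})$ labeled trees occur.

Choose one function in $\mathcal H$ for each labeled tree that occurs. Two functions with the same labeled tree differ by at most $C\delta^\beta$ on its leaves. By (F1), least squares over this finite family gives $\tilde f\in\mathcal H$ with
$$\mathbb E\|\tilde f-f_0\|_{L^2(\mu)}^2\le Cn^{-2\beta/(2\beta+d)}.\tag{8}$$

*Step 2. Imitation through a narrow layer.* Let $d<k<D$, and draw $A$ as in Appendix A.2, independently of the data. Put $\tau=n^{-1/d}$, $\Lambda=2M/\tau$ and
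$$g(z)=\min_{i}\big\{\tilde f(X_i)+\Lambda|z-AX_i|\big\}-\Lambda\min_i|z-AX_i|.$$
Computing the minima by binary trees realizes $g\circ A$ with $k$ units in the first hidden layer, $O(n)$ parameters and $O(\log n)$ layers.

Let $i$ attain the first minimum and $j$ the second. Then
$$\tilde f(X_i)\le g(z)\le\tilde f(X_j),\qquad|z-AX_i|\le|z-AX_j|+\tau.$$
For $x\in E$, let $r_n(x)=\min_i|x-X_i|$ and $\Delta_n(x)=\Delta(x,r_n(x)+\tau)$. When $z=Ax$, we have $|z-AX_j|\le r_n(x)$. Hence both $X_i$ and $X_j$ lie within $\Delta_n(x)$ of $x$. Since $\tilde f\in\mathcal H$ for every sample,
$$|g(Ax)-\tilde f(x)|\le C\Delta_n(x)^\alpha.\tag{9}$$

*Step 3. The imitation error.* Let $X\sim\mu$ be a new point. For $t\le1$, partition $E$ into at most $Ct^{-d}$ sets of diameter at most $t$, with masses $p_j$. As in the analysis of nearest neighbors by Kulkarni and Posner (1995),
$$\mathbb P(r_n(X)>t)\le\sum_jp_j(1-p_j)^n\le Ct^{-d}/n.$$
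Put $R_n=n^{-1/d_*}$. For $R\in[R_n,1]$, choose
$$t=(R^{k-\lambda}/n)^{1/k}=\tau(R/R_n)^{1-\lambda/k}\in[\tau,1].$$
By Lemma 7,
$$\begin{aligned}\mathbb P(\Delta_n(X)>R)&\le\mathbb P(r_n(X)>t)+\mathbb P(\Delta(X,2t)>R)\\&\le Ct^{-d}/n+Ct^{k-d}R^{\lambda-k}\\&\le C(R_n/R)^{d(1-\lambda/k)}.\end{aligned}$$
The last exponent is at least $d-\lambda>2$. Integrating gives $\mathbb E\Delta_n(X)^{2\alpha}\le CR_n^{2\alpha}$. Together with (8) and (9), this proves the claimed bound for $g\circ A$.

*Step 4. Narrowing the other layers.* Choose $\varepsilon\in(0,1)$ so that $g$ varies by at most $1/n$ over distances at most $\varepsilon$. By (F3), some network $h$ of width $k$ satisfies
$$\int_{[-2,2]^k}|h-g|^2\le\varepsilon^k/n^2.$$
For measurability, take the first such network in an enumeration of those with rational parameters. Draw $\zeta$ uniformly from $[-\varepsilon,\varepsilon]^k$. For every $z\in[-1,1]^k$,
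$$\mathbb E_\zeta|h(z+\zeta)-g(z)|^2\le4/n^2.$$
The network $\hat f(x)=h(Ax+\zeta)$ has width $k$ and the required risk.

For $k\ge D$, apply Step 4 in dimension $D$. Take $A$ to be the identity, and $g$ to be $\tilde f$ composed with coordinatewise clipping to $[0,1]$. ∎

### B.4 Lower Bounds in Theorems 3 and 6

**The usual term.** Take $\mu=\kappa$ and $\delta\asymp n^{-1/(2\beta+d)}$. Place $\asymp\delta^{-d}$ smooth bumps of radius $\delta$ and height $c\delta^\beta$ at $4\delta$-separated points of the support. All signed sums belong to $\mathcal H$, and each bump has squared $L^2(\kappa)$ norm $\asymp1/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $c\delta^{2\beta}$ for all estimators.

**The case $k\le d$.** By monotonicity in $k$, we may assume $k=\lfloor d\rfloor$. Then $\lambda<k\le d$, so the measure $\nu$ with a fixed small $R$ belongs to $\mathcal P_{d,\lambda}$. Inequality (5) gives a constant lower bound.

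**The case $d<k<D$.** Choose $R\asymp n^{-1/d_*}$ so that $N\ge2n/p$. Set $f_0=f$, draw $U$, and generate the covariates as $X_i=U_{J_i}+sV_i$.

Condition on $(J_i,U_{J_i},V_i,\xi_i)_{i\le n}$ and on the randomization of the estimator. This fixes $\hat f\in\mathcal G_k$, while each $U_j$ with $j\notin\{J_1,\dots,J_n\}$ remains uniform on its cell. Dropping the at most $n$ other terms from $\operatorname{Err}$ and applying Lemma 8 gives
$$\mathbb E\operatorname{Err}(\hat f,U)\ge p-n/N\ge p/2.\tag{10}$$
For some $U$, the risk under $\mu_U$ is therefore at least $\eta^2p/2\ge cn^{-2\alpha/d_*}$. This completes Theorems 3 and 6(i). Solving $\alpha/d_*\ge\beta/(2\beta+d)$ for $k$ gives the stated minimum widths. ∎

**Proof of Theorem 6(ii).** For $j\ge1$, let $(f_j,\mu_j)$ be independent instances of the last construction, with sample sizes $n_j=2^{j^2}$ and thresholds $\eta_j$. The maps $T_j(x)=2^{-j}(\mathbf 1+x/2)$ send the unit cube to disjoint cubes. Extend each $f_j$ by zero and define
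$$f_0=\sum_jb_j\,f_j\circ T_j^{-1},\qquad\mu=\sum_jw_j\,\mu_j\circ T_j^{-1},$$
where $b_j=c2^{-j(\beta+1)}$ and $w_j=(2^d-1)2^{-jd}$.

The $j$th summand of $f_0$ has Hölder norm at most $Cc2^{-j}$, so $f_0\in\mathcal H$ for small $c$. Moreover,
$$\mathcal N(\operatorname{Supp}\mu,r)\le1+C\sum_{j:\,2^{-j}>r}(2^jr)^{-d}\le Cr^{-d},$$
$$\mu(Q(x,r))\le C\sum_j2^{-jd}(2^jr)^\lambda\le Cr^\lambda.$$
These constants do not depend on $c_0$, so $\mu\in\mathcal P_{d,\lambda}$.

Let $\operatorname{Err}_j\in[0,1]$ be the quantity $\operatorname{Err}$ of the $j$th instance, evaluated at $b_j^{-1}\hat f_{n_j}\circ T_j\in\mathcal G_k$. Condition additionally on the other instances and on the instance from which each observation comes. The argument for (10) then gives $\mathbb E\operatorname{Err}_j\ge p/2$.

By the reverse Fatou lemma, for some realization of $\mu$, the expectation of $\operatorname{Err}_j$ over the sample is at least $p/4$ for infinitely many $j$. For those $j$, the risk is at least
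$$w_jb_j^2\eta_j^2\,p/4=n_j^{-2\alpha/d_*-o(1)}.\qquad∎$$

### B.5 About Theorem 5

Take $W\asymp(n/\log n)^{d_k/(2\alpha+d_k)}$ and $B=Cn$. By Theorem 1(i) and (F1), the risk is at most $C(W^{-2\alpha/d_k}+W\log n/n)$. This gives the upper bound.

For the lower bound, clipping adds boundedly many layers and multiplies the number of parameters by at most a constant. Theorem 2(i) therefore gives
$$\mathfrak L_n\ge c_L(W\log W)^{-2\alpha/d_k}.\tag{11}$$

Next, let $m=\min\{n,\lfloor W/3\rfloor\}$ and $f_0=0$. Let $\mu\in\mathcal P_d$ be uniform on the points $(j/m)e_1$, $j\in[m]$. The networks
$$a_0+\sum_{j=1}^{m-1}a_j\,\rho(\rho(x_1)-j/m),\qquad|a_j|\le4Mm,$$
belong to $\mathcal F_k(W,L,B)$ and interpolate arbitrary values in $[-M,M]$ at these points. Hence $\hat f_{\rm LS}$ equals the clipped mean response at every observed point.

Each point is observed between $1$ and $4n/m$ times with probability at least $1-e^{-1}-1/4$. On this event, its mean response is conditionally centered Gaussian with variance at least $\sigma^2m/(4n)$. Therefore
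$$\mathfrak L_n\ge cm/n\ge c\min\{1,W/n\}.\tag{12}$$
If $W\ge n$, then (12) proves the claim. Otherwise, (11) and (12) give
$$\mathfrak L_n\ge c_L\max\{(W\log n)^{-2\alpha/d_k},\,W/n\}\ge c_L(n\log n)^{-2\alpha/(2\alpha+d_k)}.\qquad∎$$
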